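# A Short Proof of the Risk Bound Based on the Modulus of Continuity

Claude

*Autonomous unpublished manuscript*

Key-words: Regression, Expected risk, Modulus of continuity, Markov inequality

## Abstract

This paper gives a short proof of the bound of Koo and Kil on the expected $L_1$ risk of a regression model. The loss is split into a noiseless error and a remainder dominated by the noise. One application of the Markov inequality controls the first part, and one application of the Chebyshev inequality controls the second. The proof is self-contained and covers the sample-dependent constants of the original. It also shows that the double sum in the bound can be deleted. As in the original proof, the estimation function is treated as fixed. A counterexample shows that the bound can fail for weights fitted to the same samples by least squares.

## 1 Introduction

Model selection requires a comparison between the risk observed on finitely many samples and the risk over the whole distribution. Koo and Kil[1, 2] proposed to make this comparison through the modulus of continuity of the estimation function. Their main result, Theorem 1 of [1], bounds the expected $L_1$ risk by the empirical risk, a double sum of pairwise differences, and a confidence term. Their proof compares a new sample with each given sample and treats the noiseless and noisy cases in turn. It uses the Hoeffding inequality[3] three times and conditions on a bound for the noise. The delicate point is that the confidence term involves a range measured from the samples, whereas the Hoeffding inequality needs a range fixed in advance. An inequality with an observed range is known: Learned-Miller and Thomas[4, section 8.2] derived it from the confidence bound of Anderson[5]. That route rests on the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with the sharp constant of Massart[6], a much deeper result. Even its short proof by Reeve[7] uses a reverse martingale and a saddle point argument. Here we prove the required inequality directly, by applying the Markov inequality to one product. The theorem then follows in a few lines, with no pairwise comparison and no conditioning.

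Section 2 fixes the notation, and section 3 states and proves the theorem. Section 4, which the proof does not need, shows why the estimation function is taken to be fixed. Section 5 concludes the paper. All comparisons with the original argument refer to the text of [1].

## 2 Risks of Regression Models

Let $X\subset\mathbb R^d$ be compact and let the target function $f:X\to\mathbb R$ be bounded and measurable. This includes the setting of [1], where $d=1$ and $f$ is continuously differentiable. The samples are

$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\cdots,N, \tag{1}$$

where the pairs $(x_i,\epsilon_i)$ are independent and identically distributed (i.i.d.) and the noise has mean zero and variance $\sigma^2$. The estimation function is

$$f_n(x)=\sum_{k=1}^n w_k\phi_k(x) \tag{2}$$

with continuous basis functions $\phi_k$. Except in section 4, $f_n$ does not depend on the samples (1). Its expected and empirical risks are

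$$R(f_n)=\int|y-f_n(x)|\,dP(x,y)\quad\text{and}\quad R_{emp}(f_n)=\frac1N\sum_{i=1}^N|y_i-f_n(x_i)|.$$

## 3 Risk Bounds Based on the Modulus of Continuity

The modulus of continuity of $f_n$ is

$$\omega(f_n,h)=\max\{|f_n(x)-f_n(x')| : x,x'\in X,\ |x-x'|\leqslant h\}.$$

The theorem involves a number $h_0$ and two input samples $x_0,x_0'$, which Koo and Kil specify in their proof. For each $i$, let $z_i\in X$ maximize $|f_n(\cdot)-f_n(x_i)|$, and let $h_i$ be the distance from $z_i$ to the nearest input sample. Their condition, (23) in [1], is

$$\omega(f_n,h_i)+|f_n(x_i)-f_n(x_j)|\leqslant\omega(f_n,h_0)+|f_n(x_0)-f_n(x_0')|\quad\text{for all } i,j. \tag{3}$$

We allow every choice satisfying (3), even one that depends on the samples. For instance, let $x_0,x_0'$ be input samples at which $f_n$ is largest and smallest. Then $h_0=\max_i h_i$ is allowed. So are $h_0=\max_{x\in X}\min_j|x-x_j|$ and the diameter of $X$, which depend on neither $f$ nor $f_n$, as the statement in [1] asks.

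**Theorem 1 (Koo and Kil)** *Let $\delta_1,\delta_2\in(0,1)$, and let $h_0\geqslant0$ and $x_0,x_0'\in\{x_1,\cdots,x_N\}$ satisfy (3). With probability at least $1-\delta_1-\delta_2$,*

$$\begin{aligned}R(f_n)\leqslant{}& R_{emp}(f_n)+\frac1{N^2}\sum_{i,j=1}^N\big(|y_i-y_j|+|f_n(x_i)-f_n(x_j)|\big)\\&+\big(\omega(f_n,h_0)+C\big)\sqrt{\frac1{2N}\ln\frac2{\delta_1}},\end{aligned} \tag{4}$$

*where $C=|f_n(x_0)-f_n(x_0')|+2\|f\|_\infty+2\sigma/\sqrt{\delta_2}$.*

We first prove the inequality with an observed range mentioned in the introduction. A bar denotes the average over $i=1,\cdots,N$.

**Lemma 1** *Let $u_1,\cdots,u_N$ be i.i.d. nonnegative random variables with finite mean $\mu$, and let $M=\max_i u_i$. For every $t>0$,*

$$Pr\{\bar u>\mu+tM\}\leqslant e^{-2Nt^2}.$$

**Proof.** If $\mu=0$, all $u_i$ vanish almost surely, so assume $\mu>0$. For a constant $\lambda>0$ to be chosen, put

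$$W=\prod_{i=1}^N\Big(1+\frac{\lambda u_i}{\mu}\Big),\qquad B(s)=\frac{s}{e^s-1},\qquad \psi(s)=\lambda B(s)+ts\quad(s>0).$$

Suppose that $\bar u>\mu+tM$. Then $M>0$, and we set $s=\ln(1+\lambda M/\mu)$. By concavity, $\ln(1+\lambda u/\mu)\geqslant su/M$ for $0\leqslant u\leqslant M$. Hence

$$\frac1N\ln W\geqslant\frac{s\bar u}{M}>\frac{s\mu}{M}+ts=\psi(s). \tag{5}$$

We now choose $\lambda$ so that $\psi$ is smallest at $4t$. The function $B$ is decreasing and convex, because

$$B'(s)=\frac{e^s(1-e^{-s}-s)}{(e^s-1)^2}<0,\qquad B''(s)=\frac{e^s(e^s+1)\big(s-2\tanh(s/2)\big)}{(e^s-1)^3}>0.$$

So the choice $\lambda=-t/B'(4t)>0$, which depends only on $t$, has this effect. With $p=\lambda/(e^{4t}-1)$, we obtain

$$\psi(s)\geqslant\psi(4t)=4tp+4t^2\geqslant\ln(1+\lambda)+2t^2. \tag{6}$$

The last step is Hoeffding's estimate $\ln(1+p(e^r-1))\leqslant pr+r^2/8$ at $r=4t$. This holds for all $p,r\geqslant0$: its left side has value $0$ and slope $p$ at $r=0$, and its second derivative is $q(1-q)\leqslant1/4$, where $q=pe^r/(1+p(e^r-1))$.

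By (5) and (6), the event $\bar u>\mu+tM$ forces $W>(1+\lambda)^Ne^{2Nt^2}$. By independence $E[W]=(1+\lambda)^N$, so the Markov inequality gives the result. □

**Proof of Theorem 1.** Put $D=\max_i\max_{x\in X}|f_n(x)-f_n(x_i)|$ and $g=|f-f_n|$, and define

$$u_i=\sup_X g-g(x_i),\qquad v_i=|y_i-f_n(x_i)|-g(x_i).$$

Each sequence is i.i.d., and the triangle inequality gives

$$0\leqslant u_i\leqslant D+2\|f\|_\infty,\qquad |v_i|\leqslant|\epsilon_i|.$$

The $i$th loss equals $\sup_X g-u_i+v_i$, so

$$R(f_n)-R_{emp}(f_n)=(\bar u-E[u_1])+(E[v_1]-\bar v).$$

Apply Lemma 1 to the first term with $t=\sqrt{\ln(1/\delta_1)/(2N)}$. Apply the Chebyshev inequality to the second term, whose variance is at most $\sigma^2/N$. With probability at least $1-\delta_1-\delta_2$, we get

$$R(f_n)\leqslant R_{emp}(f_n)+(D+2\|f\|_\infty)\sqrt{\frac1{2N}\ln\frac1{\delta_1}}+\frac{\sigma}{\sqrt{N\delta_2}}. \tag{7}$$

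It remains to compare constants. As in [1], if $x_j$ is the input sample nearest to $z_i$, then

$$|f_n(z_i)-f_n(x_i)|\leqslant\omega(f_n,h_i)+|f_n(x_j)-f_n(x_i)|.$$

Thus (3) gives $D\leqslant\omega(f_n,h_0)+|f_n(x_0)-f_n(x_0')|$. Also, since $2\ln(2/\delta_1)>2\ln2>1$,

$$\frac{\sigma}{\sqrt{N\delta_2}}\leqslant\frac{2\sigma}{\sqrt{\delta_2}}\sqrt{\frac1{2N}\ln\frac2{\delta_1}}.$$

The double sum is nonnegative, so (7) implies (4). □

The double sum entered only in the last sentence. We have therefore proved more than the theorem:

**Corollary 1** *Theorem 1 remains true when the double sum is deleted from (4).*

The deleted term converges to a positive constant as $N\to\infty$, unless both $y$ and $f_n(x)$ are almost surely constant. In contrast, the confidence terms in (7) are $\mathcal O(N^{-1/2})$. The eigenvalue bound in Corollary 1 of [1] also follows, with coefficient $1$ instead of $3$ on the empirical risk. Indeed, the matrix $(|y_i-y_j|)$ is symmetric with trace zero, so its largest eigenvalue is nonnegative.

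The argument relates to earlier work as follows:

- In [1], the Hoeffding inequality is applied to the summands $\frac1N\sum_i|f_n(x_j)-f_n(x_i)|$, which are dependent and are assigned a random range. A Chebyshev bound for one noise value is also used to bound all outputs. Both steps would need further justification, and neither occurs above.

- The statement of Lemma 1 is not new. For bounded variables and failure probability at most $1/2$, it appears in [4] as a consequence of the DKW inequality. Applying the Markov inequality to a product such as $W$ goes back to Kaplan[8] and underlies the betting method of Waudby-Smith and Ramdas[9].

- The fact that one $\lambda$ serves for every $s$, and the convexity behind it, correspond to Lemma 3 of Reeve[7]. In our proof the explicit value $\lambda=-t/B'(4t)$ replaces his saddle point argument, and the concavity step (5) makes a martingale unnecessary.

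## 4 Fixed versus Trained Estimation Functions

The statement in [1] does not say whether the weights may depend on the samples. Its proof treats $f_n$ as a fixed function, while its application to model selection uses trained weights. By conditioning, Theorem 1 covers any $f_n$ trained on independent data. The next theorem shows that no proof can extend it, without further assumptions, to weights trained on the samples (1).

**Theorem 2** *Fix $\delta_1,\delta_2\in(0,1)$, and let $X=[0,1]$, $f\equiv1$, and $\sigma=0$. For each integer $m\geqslant2$, there are an input distribution and $n=m^4$ fixed smooth basis functions with the following property. For $N=m^5$ samples, with probability tending to $1$ as $m\to\infty$, the least squares estimate $f_n$ is unique and violates (4) for every choice of $h_0,x_0,x_0'$.*

**Proof.** Choose distinct points $a_k,b_k$ in each interval $((k-1)/n,k/n)$. Let $\phi_k$ be a smooth function supported in that interval with

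$$0\leqslant\phi_k\leqslant m^3,\qquad\phi_k(a_k)=1,\qquad\phi_k(b_k)=m^3.$$

Give probability $(1-m^{-2})/n$ to each $a_k$ and $m^{-2}/n$ to each $b_k$. Let $\alpha_k$ and $\beta_k$ count the samples at $a_k$ and $b_k$.

The probability that some $\alpha_k$ is zero is at most $m^4e^{-m/2}$. Since $E[\sum_k\beta_k]=m^3$, the probability that $\sum_k\beta_k>n/2$ is at most $2/m$. Hence, with probability tending to $1$, every $\alpha_k$ is positive and at least half of the $\beta_k$ are zero. On this event the least squares weights are uniquely given by

$$w_k=\frac{\alpha_k+\beta_km^3}{\alpha_k+\beta_km^6}\in(0,1].$$

If $\beta_k=0$, then $f_n(b_k)=m^3$. Therefore

$$R(f_n)\geqslant\frac{m^3-1}{2m^2}. \tag{8}$$

The vector of fitted values is an orthogonal projection of $(1,\cdots,1)$, so the fitted values and the residuals both have mean square at most $1$. Consequently $R_{emp}(f_n)\leqslant1$, and the double sum in (4) is at most $2$. Since $0\leqslant f_n\leqslant m^3$, we also have $\omega(f_n,h_0)+C\leqslant2m^3+2$. The right side of (4) is thus at most

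$$3+(2m^3+2)\sqrt{\frac1{2m^5}\ln\frac2{\delta_1}}=\mathcal O(\sqrt m),$$

which is below the lower bound (8) for large $m$. □

A condition such as (3) is needed as well, since $h_0$ cannot be arbitrarily small. Take $N=1$, $f=0$, $\sigma=0$, and $f_n(x)=x$ with uniform input on $[0,1]$. For $h_0\leqslant1$, inequality (4) reads $1/2\leqslant x_1+h_0\sqrt{\ln(2/\delta_1)/2}$. Its failure probability tends to $1/2$ as $h_0\to0$.

## 5 Conclusion

The risk bound of Koo and Kil follows from one decomposition of the loss, the Markov and Chebyshev inequalities, and one-variable calculus. The proof works for every sample size, confidence level, and input dimension, and it yields the sharper bound (7). The bound applies to an estimation function chosen independently of the samples on which it is evaluated. By Theorem 2, a version for weights trained on those samples needs further assumptions or a larger confidence term.
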